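# Additive Noise Can Change the Mixing Function in Structured Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured nonlinear ICA (SNICA) is identifiable under noise of unknown distribution, provided that the noise can first be removed. In linear ICA, the mixing matrix often remains identifiable when the noise cannot be removed. We show that the corresponding improvement of the SNICA theory is false, already for two-state hidden Markov sources. For mixing functions $As+BV(s)$, we construct sources for which the noise conceals the nonlinearities $V$ completely, and in the square case we determine the exact extent of this ambiguity. We then give an explicit softplus network which, after addition of independent noise, has exactly the distribution of a different, noise-free network. Both are identifiable without noise, and the noise can be arbitrarily small. For known weights, convex nonlinearities and observed states, the threshold is sharp: three states per source identify the mixing and two do not. A last construction shows that light tails alone do not prevent non-identifiability.

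## 1 Introduction

Nonlinear ICA aims to recover independent sources from an unknown nonlinear mixture. This is impossible for i.i.d. data (Hyvärinen and Pajunen, 1999), but becomes possible when the sources have temporal structure (Hyvärinen and Morioka, 2017; Hälvä and Hyvärinen, 2020). The SNICA framework of Hälvä et al. (2021) also allows additive noise with an arbitrary unknown distribution. Its theory has two steps. Assumptions (A1)–(A3) identify the distribution of the noise-free signal, and assumptions (B1)–(B2) then identify the mixing function.

The first step is restrictive. In particular, it excludes the exponential tails of standard ICA densities. One may therefore ask whether it is needed when only the mixing function is of interest. Linear ICA suggests that it is not: white noise leaves lagged covariances unchanged (Belouchrani et al., 1997), and the mixing matrix can be identifiable while the division between signal and noise is ambiguous (Davies, 2004).

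In this paper we show that the nonlinear case is different. Our first contribution is an infinite-dimensional family of models, all satisfying (B1)–(B2), in which any two members generate the same data under suitable noises. In the square case we also prove the converse: among smooth two-state models with an exponential moment, nothing outside the family can imitate its members.

Our second contribution is an example in which one of the two models has no noise at all:
$$
\big(f(s_t)+\varepsilon_t\big)_{t}\ \overset{d}{=}\ \big(\tilde f(\tilde s_t)\big)_{t}.
$$
Here $f$ and $\tilde f$ are inequivalent softplus networks. Noise-free nonlinear ICA fits these data perfectly and finds exactly independent components, but it returns the wrong mixing function.

Third, we examine two possible remedies. A third hidden state removes the ambiguity for convex nonlinearities. Light tails, without the non-degeneracy assumption (A2), do not give identifiability.

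## 2 Background

A SNICA time series is
$$
x_t=z_t+\varepsilon_t,\qquad z_t=f(s_t),\qquad t\in\mathbb N .
$$
The $N$ components of $(s_t)$ are independent stationary processes, and $f:\mathbb R^N\to\mathbb R^M$ is a smooth embedding. The noise is i.i.d. and independent of the sources. Its coordinates may be dependent. Throughout, smooth means $C^\infty$.

Two mixing functions are *equivalent* if $\tilde f=f\circ h+v$, where $v$ is a constant and $h$ permutes the coordinates and transforms each one separately. Hälvä et al. (2021) identify $f$ up to equivalence under five assumptions, which we state for two consecutive times.

- **(A1)** For some $\rho<3$ and $C>0$, $\mathbb E e^{\langle\lambda,z_1\rangle}\le Ce^{C\|\lambda\|^\rho}$ for all real $\lambda$.
- **(A2)** For every $\eta\in\mathbb C^M$, $\mathbb E[e^{\langle\eta,z_2\rangle}\mid z_1]$ is not almost surely zero.
- **(A3)** No linear projection of $z_1$ has a non-degenerate Gaussian convolution factor.
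- **(B1)** For each $i$, the function $q_i=\partial_1\partial_2\log p_{s^{(i)}_1,s^{(i)}_2}$ does not vanish identically on any open set.
- **(B2)** On any open set, at most one $q_i$ has the form $c\,\alpha(s)\alpha(s')$.

We work with *$K$-state models*. Each source is emitted by its own stationary $K$-state Markov chain $(u^{(i)}_t)$, with smooth positive emission densities on $\mathbb R$. All states have positive probability, and the pairs $(u^{(i)},s^{(i)})$ are independent over $i$.

For $K=2$, (B1) and (B2) hold if each transition matrix is invertible and the two emission densities are not proportional on any interval (Hälvä et al., 2021, Theorem 4).

We write
$$
\Phi_u(\lambda)=\mathbb E[e^{\langle\lambda,z_t\rangle}\mid u_t=u],\qquad \Phi(\lambda)=\mathbb E e^{\langle\lambda,z_t\rangle},
$$
with a bilinear bracket. For $\lambda\in \mathrm i\mathbb R^M$ these are characteristic functions. A model *has an exponential moment* if $\mathbb E e^{\delta\|z_t\|}<\infty$ for some $\delta>0$.

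## 3 Definition of matched models

Fix $r_1,\dots,r_N\in(0,1)$ and weight matrices $A,B\in\mathbb R^{M\times N}$ with columns $a_i,b_i$. We assume:

- **(W)** [Weights] The smallest singular value of $A$ exceeds $\|B\|$, and $a_i,b_i$ are linearly independent for each $i$.

A family of activation functions $V=(V_1,\dots,V_N)$ is *admissible* if it satisfies:

- **(V)** [Activations] Each $V_i:\mathbb R\to\mathbb R$ is smooth, $|V_i'|<1$, $V_i'$ is not constant on any interval, and $V_i(s)\ge\delta|s|-C$ for some $\delta,C>0$.

The *matched model* $\mathcal M(V)$ has mixing function
$$
f_V(s)=As+BV(s)=\sum_{i=1}^N\big(s^{(i)}a_i+V_i(s^{(i)})\,b_i\big).
$$
Its hidden chain $u^{(i)}_t\in\{-1,1\}$ keeps its state with probability $(1+r_i)/2$. Its emission densities are
$$
p(s^{(i)}_t=s\mid u^{(i)}_t=u)=p_i(s)\big(1+uV_i'(s)\big),\qquad p_i\propto e^{-V_i}.
$$
Thus each activation is, up to a constant, the negative log-density of its source.

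By (W), $f_V$ is a bi-Lipschitz embedding, and a diffeomorphism of $\mathbb R^N$ when $M=N$. By (V), the model satisfies (B1) and (B2) and has an exponential moment. Moreover, $f_V$ and $f_{\tilde V}$ are equivalent only if each $\tilde V_i$ is a horizontal and vertical shift of $V_i$ (Lemma 2 in the Appendix).

## 4 Limits of identifiability

All proofs are in the Appendix.

### 4.1 Noise can conceal the activations

**Theorem 1.** *Let $V^1,\dots,V^n$ be any admissible families. There are noise distributions $P_1,\dots,P_n$, each with an exponential moment, such that the distribution of $(u_t,x_t)_{t\in\mathbb N}$ under $\mathcal M(V^k)$ with noise $P_k$ does not depend on $k$.*

The ambiguity persists even if the weights are known and the hidden states are observed. It comes from the identity
$$
\Phi_u(\lambda)=\Phi(\lambda)\prod_{i=1}^N\big(1+u_iR_i(\lambda)\big),\qquad R_i(\lambda)=\frac{\langle a_i,\lambda\rangle}{1-\langle b_i,\lambda\rangle}. \tag{1}
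$$
The activations enter only through the factor $\Phi$. This factor is common to all states, just as the factor contributed by the noise is.

The next theorem shows that Theorem 1 describes the whole ambiguity. The competing mixing function is an arbitrary diffeomorphism.

**Theorem 2.** *Let $M=N$. Consider a two-state model with $N$ sources and an exponential moment, whose mixing function is a diffeomorphism of $\mathbb R^N$ and whose two emission densities, for each source, are not proportional on any interval. The following are equivalent.*

1. *For some pair of noise distributions, this model and $\mathcal M(V)$ give the same distribution of $(x_t)_{t\in\mathbb N}$.*
2. *Up to relabelling of sources and states, coordinate-wise transformations of the sources, and a translation, this model is $\mathcal M(\tilde V)$ for an admissible $\tilde V$, with the same $A$, $B$ and $r$.*

In particular, the data reveal that the mixing is additive over sources, and they reveal the plane in which each source acts. The shape of the activations is lost.

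### 4.2 A noisy model that is exactly a noise-free model

In the proof of Theorem 1 the noise is as large as the signals. We now make one noise zero and the other as small as desired.

Let $M=N\ge2$ and $0<\kappa<1/2$. With indices taken modulo $N$, set
$$
a_i=e_i-\kappa e_{i+1},\qquad b_i=\kappa e_{i+1}.
$$
Then (W) holds, since $1-\kappa>\kappa$. For $c>0$, let $\mathcal M_c$ be the matched model in which every activation equals $c\log(2\cosh(s/c))$. Its mixing function is
$$
f_c(s)^{(i)}=s^{(i)}+\kappa c\,\log\!\big(1+e^{-2s^{(i-1)}/c}\big),
$$
a residual softplus layer with temperature $c$. The sources have density proportional to $\cosh(s/c)^{-c}$. This is the hyperbolic secant density for $c=1$ and the logistic density for $c=2$.

**Theorem 3.** *Let $0<c<c'$, and let $s_t$ and $s'_t$ be the sources of $\mathcal M_c$ and $\mathcal M_{c'}$. There is i.i.d. noise $\varepsilon_t$, independent of $(u,s)$, such that*
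$$
\big(u_t,\ f_c(s_t)+\varepsilon_t\big)_{t\in\mathbb N}\ \overset d=\ \big(u_t,\ f_{c'}(s'_t)\big)_{t\in\mathbb N}.
$$
*Moreover:*

1. *$f_c$ and $f_{c'}$ are not equivalent.*
2. *The noise has an exponential moment and a nowhere vanishing characteristic function. Its covariance tends to zero as $c'\downarrow c$.*
3. *Both models satisfy (A3), (B1) and (B2). They satisfy (A2) at every $\eta$ for which the expectation exists.*

Hence the output of the noise-free model $\mathcal M_{c'}$ has a continuum of other explanations, one for each $c<c'$. No estimator of the mixing function is consistent on a class containing two of them, and no test can tell whether noise is present.

### 4.3 Three states suffice for convex activations

Now consider $K$-state models with mixing function $f_V$ and arbitrary emission densities, not tied to $V$. Let $\gamma^{(i)}(s)\in\mathbb R^K$ be the vector of emission densities of source $i$.

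- **(C)** [Three-point condition] For each $i$, the values of $\gamma^{(i)}$ at any three distinct points are linearly independent.

For example, (C) holds for three Gaussian emissions with a common variance and distinct means.

**Theorem 4.** *Let $K\ge3$. Consider two $K$-state models with exponential moments and mixing functions $f_V$, $f_{\tilde V}$. Assume that they have the same weights, that $V,\tilde V$ are admissible with $V_i'',\tilde V_i''>0$, and that the first model satisfies (C). If the two models give the same distribution of $(u_t,x_t)$ for some pair of noise distributions, then $f_V$ and $f_{\tilde V}$ are equivalent.*

The models of Theorem 3 have common weights and strictly convex activations. They also satisfy the two-point analogue of (C). Three is therefore the smallest number of states for which such a result holds.

### 4.4 Light tails do not suffice

**Theorem 5.** *Let $F,\tilde F$ be orientation-preserving smooth diffeomorphisms of $\mathbb R^N$, and let $\delta>0$. There are two noisy two-state models with the same distribution of $(u_t,x_t)_{t\in\mathbb N}$ such that:*

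1. *both satisfy (A1) with $\rho=4/3$, (A3), (B1) and (B2);*
2. *their mixing functions coincide with $F$ and $\tilde F$, respectively, on the unit ball;*
3. *their sources lie in that ball with probability at least $1-\delta$.*

*If $F$ is the identity, the first mixing function can be taken to be the identity everywhere.*

For instance, let $N=2$, let $F$ be the identity, and let $\tilde F$ be the rotation by $\pi/4$. The two mixing functions are then inequivalent.

### 4.5 Consequences for SNICA

**Assumption (A1)** cannot be replaced by the existence of an exponential moment, even if only the mixing function is wanted. By Theorem 3, it does not help to require analytic mixing functions, small noise, or a noise characteristic function without zeros.

**Assumption (A2)** cannot be deleted, again even if only the mixing function is wanted. The other four assumptions all hold in Theorem 5.

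**Assumptions (B1) and (B2)** therefore do not by themselves make temporal dependence a protection against noise. They do not distinguish two hidden states from three, whereas Theorems 3 and 4 show that this distinction matters under noise.

## 5 Related work

Deconvolution of dependent signals with unknown noise was developed by Gassiat et al. (2020, 2022) and brought into nonlinear ICA by Hälvä et al. (2021). The spatial model of Hälvä et al. (2024) retains (A1)–(A3). Capitao-Miniconi et al. (2024) allow any finite $\rho$ for repeated measurements of one signal. Khemakhem et al. (2020) treat observed auxiliary variables with a known noise distribution. Our examples contradict none of these results.

The usual counterexamples in nonlinear ICA use i.i.d. or Gaussian sources and are unidentifiable already without noise. We know of no published example in which (B1)–(B2) hold and additive noise makes the mixing function ambiguous.

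The closest phenomenon that we know is in errors-in-variables regression. For i.i.d. data with independent errors, Schennach and Hu (2013) prove identifiability outside a parametric family of regression functions, which has softplus form. Here the entire distribution of a dependent process must be matched, both explanations must have independent sources, and the ambiguous family is infinite-dimensional.

Several of our tools are classical. Lemma 1 is a form of the cross-relation of multichannel blind deconvolution (Xu et al., 1995). Identity (1) uses Stein's integration by parts (Stein, 1981). Theorem 3 uses the Lévy representation of log-gamma laws; see Shanbhag and Sreehari (1977) for related decompositions. The collinearity argument for Theorem 4 was suggested by Lie's theory of double translation surfaces (see Little, 1983).

**Limitations.** The examples are worst cases: the sources are chosen for the mixing function, and the noise has dependent coordinates. We do not claim that non-identifiability is generic. Theorem 2 describes the models that can imitate a matched model, but does not classify all two-state ambiguities. Theorem 4 assumes common weights and observed states. We do not decide whether (A3) is necessary for identifying the mixing function.

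## 6 Conclusion

Unknown additive noise can do more than blur the sources of a nonlinear ICA model. It can conceal the nonlinearity completely, or turn one identifiable model exactly into another. Future extensions of SNICA must exclude these examples, either through conditions on the signal or through richer source dependence than (B1)–(B2) require.

## References

- Alexandrovich, G., Holzmann, H., and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 103.
- Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F., and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Trans. Signal Processing*, 45.
- Capitao-Miniconi, J., Gassiat, E., and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.
- Davies, M. (2004). Identifiability issues in noisy ICA. *IEEE Signal Processing Letters*, 11.
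- Gassiat, E., Le Corff, S., and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR*, 21.
- Gassiat, E., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50.
- Hälvä, H. and Hyvärinen, A. (2020). Hidden Markov nonlinear ICA: Unsupervised learning from nonstationary time series. *UAI*.
- Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, E., and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.
- Hälvä, H., So, J., Turner, R. E., and Hyvärinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. *AISTATS*.
- Hyvärinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.
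- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12.
- Khemakhem, I., Kingma, D. P., Monti, R. P., and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.
- Little, J. (1983). Translation manifolds and the converse of Abel's theorem. *Compositio Mathematica*, 49.
- Palais, R. S. (1960). Extending diffeomorphisms. *Proc. Amer. Math. Soc.*, 11.
- Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *JASA*, 108.
- Shanbhag, D. N. and Sreehari, M. (1977). On certain self-decomposable distributions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 38.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9.
- Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Processing*, 43.

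## A Appendix

### A.1 Two lemmas

Given the hidden path, the $x_t$ are independent with characteristic functions $\Phi_{u_t}\Phi_P$, where $\Phi_P$ is that of the noise. Two models with the same hidden chains therefore give the same distribution of $(u,x)$ exactly when
$$
\Phi_u\Phi_P=\tilde\Phi_u\Phi_{\tilde P}\quad\text{on }\mathrm i\mathbb R^M,\ \text{for every }u. \tag{2}
$$

**Lemma 1.** *If (2) holds and both models have exponential moments, then $\Phi_u\tilde\Phi_{u'}=\Phi_{u'}\tilde\Phi_u$ on $\mathrm i\mathbb R^M$ for all $u,u'$.*

*Proof.* Near the origin, $\Phi_P$ and $\Phi_{\tilde P}$ do not vanish, so the identity follows there from (2). Both sides are real-analytic on $\mathrm i\mathbb R^M$, so it holds everywhere. ∎

**Lemma 2.** *(a) In $\mathcal M(V)$, identity (1) holds for every $\lambda\in\mathbb C^M$ with $\mathbb E|e^{\langle\lambda,z_t\rangle}|<\infty$.*

*(b) $f_V$ and $f_{\tilde V}$ are equivalent if and only if $\tilde V_i(s)=V_i(s+m_i)+d_i$ for some constants $m_i,d_i$.*

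*Proof.* (a) Put $\alpha=\langle a_i,\lambda\rangle$ and $\beta=\langle b_i,\lambda\rangle$. The function $e^{\alpha s-(1-\beta)V_i(s)}$ is integrable, which forces $\beta\ne1$. Its derivative is integrable because $V_i'$ is bounded, and so has integral zero. Thus, for $s\sim p_i$,
$$
\mathbb E\big[V_i'(s)e^{\alpha s+\beta V_i(s)}\big]=\frac{\alpha}{1-\beta}\,\mathbb E\big[e^{\alpha s+\beta V_i(s)}\big].
$$
At $\lambda=0$ this shows that the emission densities integrate to one. In general, conditioning on $u_i$ multiplies the transform of source $i$ by $1+u_iR_i$. Taking the product over $i$ gives (1).

(b) Suppose $f_{\tilde V}=f_V\circ h+v$. Then $h$ is smooth, as $f_V$ is an embedding. Let $h_j$ be the coordinate of $h$ that depends on $s^{(i)}$. Differentiation gives
$$
a_i+\tilde V_i'(s)b_i=h_j'(s)\big(a_j+V_j'(h_j(s))b_j\big).
$$
By (W), $A+BD$ has independent columns for every diagonal $D$ with entries in $[-1,1]$. Hence $j=i$. Independence of $a_i$ and $b_i$ then gives $h_i'=1$ and $\tilde V_i'(s)=V_i'(s+m_i)$.

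Conversely, such shifts give $f_{\tilde V}(s)=f_V(s+m)-Am+Bd$. ∎

### A.2 Proof of Theorem 1

Let $\Phi^k$ be the marginal characteristic function of the signal in $\mathcal M(V^k)$. Let $P_k$ be the distribution with characteristic function $\prod_{l\ne k}\Phi^l$. It has an exponential moment. By (1),
$$
\Phi^k_u\,\Phi_{P_k}=\prod_{l=1}^n\Phi^l\ \prod_{i=1}^N(1+u_iR_i).
$$
The right side does not depend on $k$, so (2) holds. ∎

### A.3 Proof of Theorem 2

Theorem 1 shows that statement 2 implies statement 1, since a translation can be absorbed into the noise. Assume statement 1, and mark the competing model with tildes.

**Step 1: matching the hidden states.** We use Theorem 1 of Alexandrovich et al. (2016):

> Suppose a stationary hidden Markov model with $L$ states has an ergodic, invertible transition matrix and pairwise distinct emission distributions. Then any stationary $L$-state model with the same distribution of $2L+1$ consecutive observations has the same transition matrix and emissions, up to a permutation of the states.

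Apply this to $(x_t)$ with $L=2^N$. The transition matrix $Q$ of $\mathcal M(V)$ is positive and invertible. By (1), $\mathbb E[z_t\mid u_t=u]=\mathbb Ez_t+Au$. The functions $\Phi_u$ therefore differ in every neighbourhood of the origin, so the noisy emissions are distinct. We obtain a bijection of $\{-1,1\}^N$ that matches the noisy emissions and carries $Q$ to $\tilde Q$.

It follows that $\tilde Q$ is positive and doubly stochastic, and that each row has its unique maximum on the diagonal. Each of its $2\times2$ Kronecker factors inherits these properties. Thus the $i$-th competing chain keeps its state with probability $(1+\tilde r_i)/2$, for some $\tilde r_i\in(0,1)$.

Now
$$
\log\frac{Q(u,u)}{Q(u,u')}=\sum_{i:\,u_i\ne u_i'}\log\frac{1+r_i}{1-r_i}
$$
is a metric on the cube, and likewise for $\tilde Q$. In either metric, two distinct vertices are adjacent exactly when no third vertex lies between them. The bijection is an isometry, hence an automorphism of the cube graph, hence a permutation of coordinates combined with sign changes. After relabelling, $\tilde r=r$ and (2) holds.

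**Step 2: a differential equation.** Write the competing emission densities as $\tilde p_i(1+u\ell_i)$. Each $\ell_i$ is smooth, satisfies $|\ell_i|<1$, and is not constant on any interval.

Averaging Lemma 1 over $u'$ gives $\Phi_u\tilde\Phi=\Phi\tilde\Phi_u$. Since $\Phi$ is nonzero on a dense subset of $\mathrm i\mathbb R^N$, identity (1) yields
$$
\mathbb E\Big[e^{\langle\lambda,\tilde z\rangle}\prod_i\big(1+u_i\ell_i(\tilde s^{(i)})\big)\Big]=\tilde\Phi(\lambda)\prod_i\big(1+u_iR_i(\lambda)\big).
$$
Here $u$ is fixed and the expectation is under the marginal distribution of $\tilde s$. Compare the coefficients of $u_i$ and of $u_iu_j$. For $\psi=1$, and for $\psi=\ell_j$ with $j\ne i$, we get
$$
(1-\langle b_i,\lambda\rangle)\,\mathbb E\big[\ell_i\psi\, e^{\langle\lambda,\tilde z\rangle}\big]=\langle a_i,\lambda\rangle\,\mathbb E\big[\psi\, e^{\langle\lambda,\tilde z\rangle}\big].
$$

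Let $g=\tilde f^{-1}$, and let $\pi>0$ be the density of $\tilde z$. Regard $\ell_i$ as the function $\ell_i\circ g^{(i)}$ of $z$, and put $X_i=a_i+\ell_ib_i$. Uniqueness of Fourier transforms gives
$$
\operatorname{div}(\psi\pi X_i)=-\ell_i\psi\pi. \tag{3}
$$
This holds as an identity of distributions, and then pointwise by smoothness.

**Step 3: solving the equation.** Subtract $\ell_j$ times (3) with $\psi=1$ from (3) with $\psi=\ell_j$. This gives
$$
\ell_j'(g^{(j)})\,\langle X_i,\nabla g^{(j)}\rangle=0\qquad(j\ne i).
$$
The first factor is nonzero on a dense set, so the second vanishes everywhere. Since $X_i\ne0$, it follows that
$$
\partial_i\tilde f(s)=k_i(s)\big(a_i+\ell_i(s^{(i)})b_i\big)
$$
for a smooth, nowhere vanishing function $k_i$.

Equality of mixed derivatives gives $(\partial_jk_i)X_i=(\partial_ik_j)X_j$ for $j\neq i$. The vectors $X_i,X_j$ are independent, so $k_i$ depends only on $s^{(i)}$.

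Take a primitive of $k_i$ as the new $i$-th source coordinate. It ranges over an open interval $I_i$. In these coordinates,
$$
\tilde f(s)=v+As+B\tilde V(s),\qquad \tilde V_i'=\ell_i .
$$
Extend each $\tilde V_i$ to a 1-Lipschitz function on $\mathbb R$. The extended map is injective by (W), and it already maps $\prod_iI_i$ onto $\mathbb R^N$. Hence $I_i=\mathbb R$.

In the new coordinates $X_i$ is the vector field $\partial_i$, and $\pi\,dz$ becomes $\prod_j\tilde p_j\,ds$. Equation (3) with $\psi=1$ therefore reads $\tilde p_i'=-\tilde V_i'\tilde p_i$. Thus $\tilde p_i\propto e^{-\tilde V_i}$.

Finally, $\tilde f$ is bi-Lipschitz, so $\int e^{\delta|s|-\tilde V_i(s)}ds<\infty$ for some $\delta>0$. As $\tilde V_i$ is Lipschitz, this implies $\tilde V_i(s)\ge\delta|s|-C$. Hence $\tilde V$ is admissible. ∎

### A.4 Proof of Theorem 3

**Step 1: the transform of the signal.** For $\theta>0$ and $\operatorname{Re}w<1$, define
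$$
G_\theta(w)=\frac{\Gamma(\theta(1-w))}{\Gamma(\theta)}.
$$
The substitution $U=e^{s/c}/(2\cosh(s/c))$ gives the beta integral
$$
\int_{\mathbb R}e^{\alpha s}\big(2\cosh(s/c)\big)^{-c(1-\beta)}ds=\frac c2\,\mathrm B\Big(\frac{c(1-\beta+\alpha)}2,\ \frac{c(1-\beta-\alpha)}2\Big).
$$
It converges absolutely exactly when $\operatorname{Re}(\beta\pm\alpha)<1$. After normalization it equals $G_{c/2}(\beta+\alpha)\,G_{c/2}(\beta-\alpha)/G_c(\beta)$.

For source $i$ we have $\alpha=\lambda_i-\kappa\lambda_{i+1}$ and $\beta=\kappa\lambda_{i+1}$. Multiply over $i$ and shift the index in the denominators. The marginal transform of $\mathcal M_c$ is
$$
\Phi^c(\lambda)=\prod_{i=1}^N\frac{G_{c/2}(\lambda_i)}{G_c(\kappa\lambda_i)}\ G_{c/2}(2\kappa\lambda_{i+1}-\lambda_i). \tag{4}
$$
Each denominator is now paired with a numerator from a different source. This pairing is the reason for the cyclic weights.

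By (1) and (2), it suffices to show that $\Phi^{c'}/\Phi^c$ is a characteristic function.

**Step 2: construction of the noise.** For some real constant $m_\theta$,
$$
\log G_\theta(w)=m_\theta w+\int_0^\infty(e^{wy}-1-wy)\,n_\theta(y)\,dy,\qquad n_\theta(y)=\frac{e^{-y}}{y(1-e^{-y/\theta})}.
$$
To verify this, differentiate twice and use $(\log\Gamma)''(w)=\int_0^\infty te^{-wt}(1-e^{-t})^{-1}dt$.

Consequently, $\log[G_{c/2}(w)/G_c(\kappa w)]$ has a representation of the same form, with $n_\theta$ replaced by
$$
\nu_c(y)=n_{c/2}(y)-\kappa^{-1}n_c(y/\kappa).
$$
Let
$$
H(t)=\frac{te^{-t}}{(1-e^{-t})^2}=\frac1t\Big(\frac{t/2}{\sinh(t/2)}\Big)^2,
$$
which is positive and decreasing on $(0,\infty)$. Direct differentiation gives
$$
cy\,\partial_c n_{c/2}(y)=e^{-y}H(2y/c)>0,
$$
$$
cy\,\partial_c\nu_c(y)=e^{-y}H(2y/c)-e^{-y/\kappa}H\big(y/(\kappa c)\big)>0.
$$
The last inequality uses $1/\kappa>2$.

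Thus $\nu_{c'}-\nu_c$ and $n_{c'/2}-n_{c/2}$ are positive. They are $O(y^{-2})$ at zero and $O(e^{-y})$ at infinity, so they are Lévy densities. By the Lévy–Khintchine theorem there are infinitely divisible variables $\xi,\zeta$, with exponential moments, such that
$$
\mathbb Ee^{w\xi}=\frac{G_{c'/2}(w)\,G_c(\kappa w)}{G_{c/2}(w)\,G_{c'}(\kappa w)},\qquad \mathbb Ee^{w\zeta}=\frac{G_{c'/2}(w)}{G_{c/2}(w)}.
$$
Take mutually independent copies $\xi_i,\zeta_i$ and set
$$
\varepsilon^{(i)}=\xi_i-\zeta_i+2\kappa\zeta_{i-1}.
$$
By (4), $\mathbb Ee^{\langle\lambda,\varepsilon\rangle}=\Phi^{c'}(\lambda)/\Phi^c(\lambda)$. This proves the equality in distribution.

**Step 3: claims 1 and 2.** The second derivative of the activation of $\mathcal M_c$ has maximum $1/c$. Claim 1 follows from Lemma 2(b).

The noise is infinitely divisible, so its characteristic function has no zeros. The variances of $\xi$ and $\zeta$ are the integrals of $y^2$ against their Lévy densities. They tend to zero as $c'\downarrow c$, by dominated convergence. This proves claim 2.

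**Step 4: claim 3.** Assumptions (B1) and (B2) hold in every matched model.

For (A3), fix $\eta\in\mathbb R^N$. On the imaginary axis $|G_c|\le1$. Stirling's formula applied to the numerators of (4) then gives
$$
|\Phi^c(\mathrm i\tau\eta)|\ge C^{-1}e^{-C|\tau|}\qquad(\tau\in\mathbb R).
$$
A Gaussian factor of variance $\sigma^2>0$ would bound the left side above by $e^{-\sigma^2\tau^2/2}$, which is impossible.

For (A2), note that $\mathbb E[u^{(i)}_2\mid s_1]=r_i\tanh(s^{(i)}_1/c)$, and that the $u^{(i)}_2$ are independent given $s_1$. Whenever the expectation exists, (1) gives
$$
\mathbb E[e^{\langle\eta,z_2\rangle}\mid z_1]=\Phi^c(\eta)\prod_i\big(1+r_iR_i(\eta)\tanh(s_1^{(i)}/c)\big).
$$
All gamma arguments in (4) then have positive real part, so $\Phi^c(\eta)\ne0$. The product is nonzero when $s_1$ is close to the origin, an event of positive probability. ∎

### A.5 Proof of Theorem 4

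**Step 1: reduction to one source.** Apply Lemma 1 to states that differ only in coordinate $i$. The factors belonging to the other sources are nonzero on a dense set, so they cancel. By (W), the map $\omega\mapsto(\langle a_i,\omega\rangle,\langle b_i,\omega\rangle)$ is onto $\mathbb R^2$. Dropping the index $i$, we obtain
$$
\mu_k*\tilde\mu_l=\mu_l*\tilde\mu_k\qquad(1\le k,l\le K), \tag{5}
$$
where $\mu_k$ is the distribution of $(s,V(s))$ in state $k$, and similarly for $\tilde\mu_k$.

For $w\in\mathbb R$, put
$$
W_w(s)=V(s)+\tilde V(w-s),\qquad D_w(s)=\gamma(s)\wedge\tilde\gamma(w-s).
$$
Evaluate (5) on sets $E\times(-\infty,y]$. For each $y$ and almost every $w$, this gives
$$
\int_{\{W_w\le y\}}D_w(s)\,ds=0. \tag{6}
$$
The function $W_w$ is strictly convex and tends to infinity as $|s|\to\infty$, locally uniformly in $w$. The integral is therefore continuous in $w$, and (6) holds for all $w$ and $y$.

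**Step 2: the minimum.** Let $\sigma(w)$ minimize $W_w$, and put $\tau(w)=w-\sigma(w)$. Then $V'(\sigma)=\tilde V'(\tau)$. The implicit function theorem gives $\sigma',\tau'>0$.

For $y>\min W_w$, the domain of integration in (6) is an interval $[s_-,s_+]$ with $s_-<\sigma(w)<s_+$. Divide (6) by its length and let $y$ decrease to the minimum. This gives $D_w(\sigma(w))=0$.

Define the smooth increasing map $T=\sigma\circ\tau^{-1}$ on the open interval $\tau(\mathbb R)$. We have shown that $\tilde\gamma(t)$ is a positive multiple of $\gamma(T(t))$ on this interval.

**Step 3: the endpoints.** Differentiate (6) in $y$. Both endpoints move with nonzero speed, so $D_w(s_-)$ and $D_w(s_+)$ are proportional, with a nonzero factor.

For $y$ close to the minimum, the points $t_\pm=T(w-s_\pm)$ are defined, and $t_+<\sigma(w)<t_-$. By (C), the wedge products
$$
\gamma(s_-)\wedge\gamma(t_-)\qquad\text{and}\qquad\gamma(s_+)\wedge\gamma(t_+)
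$$
are nonzero. They are proportional, so all four vectors lie in one plane. By (C) again, the four arguments take at most two values. Their positions relative to $\sigma(w)$ force $t_-=s_+$ and $t_+=s_-$. Hence
$$
T(w-s_-)-T(w-s_+)=s_+-s_-.
$$

Letting $y$ decrease to the minimum gives $T'(\tau(w))=1$ for every $w$. Thus $\sigma'=\tau'=1/2$, so $\tau$ is onto $\mathbb R$ and $\sigma=\tau+m$ for a constant $m$. It follows that $\tilde V'(t)=V'(t+m)$ for all $t$. This holds for each source, and Lemma 2(b) completes the proof. ∎

### A.6 Proof of Theorem 5

An orientation-preserving smooth embedding of the closed unit ball into $\mathbb R^N$ extends to a diffeomorphism that is the identity outside a compact set (Palais, 1960). Extend the restrictions of $F$ and $\tilde F$ in this way, using the identity if $F$ is the identity.

Choose $L$ so that the open cube $(-L/2,L/2)^N$ contains the unit ball and both compact sets. Repeating each extension over the translates of this cube gives diffeomorphisms $f,\tilde f$ with
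$$
f(s+Lk)=f(s)+Lk,\qquad \tilde f(s+Lk)=\tilde f(s)+Lk\qquad(k\in\mathbb Z^N).
$$

Let $u_t\in\{0,1\}^N$ consist of independent stationary chains with positive, invertible transition matrices. Let $\xi_t,\tilde\xi_t$ be independent over time, of each other, and of $u$, with i.i.d. coordinates of density proportional to $e^{-y^4/\theta}$. Define the sources
$$
s_t=Lu_t+\xi_t,\qquad \tilde s_t=Lu_t+\tilde\xi_t.
$$
Claim 2 holds by construction. Claim 3 holds when $\theta$ and the probabilities $\mathbb P(u^{(i)}_t=1)$ are small enough.

Use $\tilde f(\tilde\xi_t)$ as the noise of the first model and $f(\xi_t)$ as the noise of the second. Each noise is i.i.d. and independent of the corresponding sources, and
$$
f(s_t)+\tilde f(\tilde\xi_t)=Lu_t+f(\xi_t)+\tilde f(\tilde\xi_t)=\tilde f(\tilde s_t)+f(\xi_t).
$$

It remains to check claim 1. The ratio of the two emission densities is $\exp\big((s^4-(s-L)^4)/\theta\big)$. It is strictly increasing, so (B1) and (B2) hold.

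Both mixing functions are within bounded distance of the identity. Hence $\mathbb P(\|z_t\|>y)\le Ce^{-y^4/C}$ in both models, which gives (A1) with $\rho=4/3$. It also gives (A3), because a variable with a non-degenerate Gaussian factor has tail probabilities at least $C'^{-1}e^{-C'y^2}$ for some $C'>0$. ∎
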